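\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bbA}{\mathbf{A}}\newcommand{\bbC}{\mathbf{C}}
\newcommand{\bbG}{\mathbf{G}}\newcommand{\bbH}{\mathbf{H}}
\newcommand{\bbI}{\mathbf{I}}\newcommand{\bbJ}{\mathbf{J}}
\newcommand{\bbK}{\mathbf{K}}\newcommand{\bbO}{\mathbf{O}}
\newcommand{\bbP}{\mathbf{P}}\newcommand{\bbQ}{\mathbf{Q}}
\newcommand{\bbS}{\mathbf{S}}\newcommand{\bbU}{\mathbf{U}}
\newcommand{\bbV}{\mathbf{V}}\newcommand{\bbW}{\mathbf{W}}
\newcommand{\bbX}{\mathbf{X}}\newcommand{\bbY}{\mathbf{Y}}
\newcommand{\bbb}{\mathbf{b}}\newcommand{\bbd}{\mathbf{d}}
\newcommand{\bbe}{\mathbf{e}}\newcommand{\bbr}{\mathbf{r}}
\newcommand{\bbu}{\mathbf{u}}\newcommand{\bbw}{\mathbf{w}}
\newcommand{\bbx}{\mathbf{x}}\newcommand{\bby}{\mathbf{y}}
\newcommand{\bbLam}{\boldsymbol{\Lambda}}
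\newcommand{\bbPhi}{\boldsymbol{\Phi}}
\newcommand{\bbSig}{\boldsymbol{\Sigma}}
\newcommand{\ccalK}{\mathcal{K}}

\newtheorem{myproposition}{\bf Proposition}
\newtheorem{mycorollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{Identifying Symmetric Graph Filters from Covariances:
A Short Proof and the Exact Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a symmetric \emph{graph filter} is determined, up to sign, by
the covariance matrices of its inputs and outputs. Shafipour, Segarra,
Marques and Mateos state that two inputs with common eigenvectors suffice
under four conditions, and they argue through Kruskal's theorem on tensor
decompositions. We give a proof of a few lines, which compares the entries of
a single matrix identity and lists \emph{all} solutions. It also shows that
their statement needs a correction. Read literally, it is true for graphs
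with at most three nodes and false for every larger size. The requirement that
the filter and the inputs share no eigenvector must become the requirement
that they share no nontrivial \emph{invariant subspace}. Given the other
hypotheses, the latter is necessary and sufficient. The same proof covers any
number of inputs and singular covariances, and it does not need the common
basis to be orthogonal.
\end{abstract}

\section{Introduction}

Consider an undirected graph on $N\geq 2$ nodes, described by a symmetric
shift operator $\bbS\in\reals^{N\times N}$ such as its adjacency matrix.
Linear diffusion on this graph turns a zero-mean random input $\bbx$ into the
output $\bby=\bbH\bbx$, where the graph filter $\bbH$ is a polynomial in
$\bbS$. An orthogonal eigenvector matrix $\bbV$ of $\bbS$ also diagonalizes
$\bbH$. Shafipour, Segarra, Marques and Mateos~\cite{SSMM} therefore infer the
graph by estimating $\bbH$, extracting $\bbV$, and then choosing eigenvalues
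for $\bbS$.

When the inputs are known only through their covariances, the first step
requires solving quadratic matrix equations. The central theoretical result
of~\cite{SSMM}, its Proposition~3, asserts that two suitably different inputs
determine $\bbH$ up to sign. Our goal is an elementary proof of that result.
One of its hypotheses is too weak as printed, so the literal statement cannot
be proved. We find the exact solution set under the printed hypotheses, and
from it the weakest possible repair.

\noindent\textbf{Relation to prior work.} The argument in~\cite{SSMM} has
three stages. It applies Kruskal's uniqueness theorem~\cite{Kruskal} to a
tensor of output covariances, removes the permutation and scaling ambiguities
with a lemma of Shen, Baingana and Giannakis~\cite{Shen}, and treats the $N$
remaining signs with a commutation lemma. The recent extension to directed
graphs~\cite{Directed} also uses tensor uniqueness for its main
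identifiability theorem. That theorem assumes that two input eigenbases have
no subsets with a common span, which is a precedent for our repaired
condition. Our comments on~\cite{SSMM} concern the arXiv version; we have not
compared it with the 2021 journal version.

The reduction to $N$ signs is classical in blind source
separation~\cite{Tong,Parra} and in econometrics~\cite{Lanne}. For two
covariances it is usually obtained from the uniqueness of generalized
eigenvectors; see also~\cite[Lemma~1]{Directed}, and~\cite{Afsari} for more
than two matrices. Different from that route, we use no eigenvector argument.
We rewrite a congruence as a linear relation between a matrix and its inverse
transpose, a device borrowed from the theory of adjoint
algebras~\cite{Brooksbank}; related linear equations are used for joint block
diagonalization in~\cite{Cai}. Propagating signs along the edges of a graph is
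likewise standard. Our contribution is the short proof that these ideas give
when combined, together with the exact condition and the counterexample.

\noindent\textbf{Paper outline.} Section~\ref{S:problem} states the problem
and the claim of~\cite{SSMM}. Section~\ref{S:linear} briefly treats the
linear case in which the inputs are observed. Section~\ref{S:quadratic}, which
does not depend on it, contains the main proof and its consequences.
Section~\ref{S:conclusions} concludes.

\noindent\textbf{Notation.} All matrices are real. We write $X_{ij}$ for the
entries of $\bbX$, $\bbX^{-T}$ for its inverse transpose and $\bbX^\dagger$
for its pseudoinverse. The operator $\mathrm{vec}$ stacks all entries of a
matrix, and $\mathrm{vech}$ stacks those on and below the diagonal. The $i$th
canonical vector is $\bbe_i$, and $\bbu_i$ is the $i$th column of $\bbU$.

\section{Problem Statement}\label{S:problem}

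Suppose that $M$ inputs with covariances $\bbC_{\bbx,m}$ pass through the same
symmetric filter $\bbH$. The output covariances are
$\bbH\bbC_{\bbx,m}\bbH^T$, so a candidate filter $\bbG$ explains the data
exactly when
\begin{equation}\label{E:system}
\bbG\bbC_{\bbx,m}\bbG^T=\bbH\bbC_{\bbx,m}\bbH^T,\quad m=1,\ldots,M.
\end{equation}
We call $\bbH$ \emph{identifiable} if $\pm\bbH$ are the only symmetric
solutions. The inputs are taken to have the form
\begin{equation}\label{E:inputs}
\bbC_{\bbx,m}=\bbU\bbLam_m\bbU^T,\quad
\bbLam_m=\diag(\lambda_{m,1},\ldots,\lambda_{m,N}),
\end{equation}
with $\bbU$ nonsingular and all $\lambda_{m,i}\geq0$.

For $M=2$ and orthogonal $\bbU$, the claim of~\cite[Prop.~3]{SSMM} is that
$\bbH$ is identifiable under the following conditions:

\smallskip
\noindent A-1) $\lambda_{1,1},\ldots,\lambda_{1,N}$ are distinct;\\
A-2) $\lambda_{1,i}\lambda_{2,j}\neq\lambda_{1,j}\lambda_{2,i}$ whenever
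$i\neq j$;\\
A-3) no column of $\bbU$ is an eigenvector of $\bbH$; and\\
A-4) $\bbH$ is nonsingular.
\smallskip

\noindent In~\cite{SSMM}, A-3) is phrased as $\bbU$ and $\bbV$ having no
eigenvector in common. The form above implies that no column of $\bbU$ is
parallel to a column of $\bbV$, so our counterexample applies to that reading
as well. The repaired condition is:

\smallskip
\noindent A-3$'$) no nonempty proper subset of the columns of $\bbU$ spans an
$\bbH$-invariant subspace.
\smallskip

\noindent Thus A-3) is the part of A-3$'$) that concerns subsets of size one.

Two definitions will be needed. The \emph{variance profile} of the $i$th input
mode is $\bbr_i:=[\lambda_{1,i},\ldots,\lambda_{M,i}]^T$. For $M=2$, A-2) says
precisely that $\bbr_i$ and $\bbr_j$ are linearly independent for $i\neq j$.
Next, let $\bbK:=\bbU^T\bbH\bbU$. The \emph{coupling graph} $\ccalK$ has nodes
$1,\ldots,N$, and it joins $i\neq j$ when $K_{ij}\neq0$. Its nodes are input
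modes, so it should not be confused with the network itself.

\section{Linear Graph Filter Identification}\label{S:linear}

Suppose first that input and output realizations are available as the columns
of $\bbX,\bbY\in\reals^{N\times M}$, and that one minimizes
$\|\bbY-\bbG\bbX\|_F^2$ over symmetric $\bbG$. Let $\bbPhi$ be the matrix of
the linear map $\mathrm{vech}(\bbG)\mapsto\mathrm{vec}(\bbG\bbX)$. The next
statement is~\cite[Prop.~1]{SSMM}, with its rank bound sharpened to an
equality.

\begin{myproposition}\label{P:linear}
Let $k:=N-\mathrm{rank}(\bbX)$. Then
$\mathrm{vech}(\bbG)=\bbPhi^\dagger\mathrm{vec}(\bbY)$ gives a minimizer,
$\mathrm{rank}(\bbPhi)=N(N+1)/2-k(k+1)/2$, and the minimizer is unique if and
only if $k=0$.
\end{myproposition}

\noindent\textbf{Proof:} Take an orthogonal $\bbO$ whose first $N-k$ columns
span the range of $\bbX$. A symmetric $\bbG$ satisfies $\bbG\bbX=\mathbf{0}$
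exactly when $\bbO^T\bbG\bbO$ vanishes in its first $N-k$ columns, and hence
also in its first $N-k$ rows. What remains is an arbitrary symmetric
$k\times k$ block, so $\dim\ker(\bbPhi)=k(k+1)/2$. All three assertions
follow, because the least-squares minimizers form the set
$\bbPhi^\dagger\mathrm{vec}(\bbY)+\ker(\bbPhi)$. \hfill$\blacksquare$

\section{Quadratic Graph Filter Identification}\label{S:quadratic}

\subsection{The solution set}

We now solve~\eqref{E:system} completely. The following proposition is our
main result.

\begin{myproposition}\label{P:main}
Let $\bbH$ be symmetric and nonsingular, and let the inputs
satisfy~\eqref{E:inputs} with pairwise linearly independent profiles $\bbr_i$.
Then the symmetric solutions of~\eqref{E:system} are exactly the matrices
\begin{equation}\label{E:solutions}
\bbG=\bbH\bbU\diag(\bbb)\bbU^{-1},\quad\bbb\in\{-1,1\}^N,
\end{equation}
with $\bbb$ constant on each connected component of $\ccalK$. In particular,
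there are $2^c$ solutions if $\ccalK$ has $c$ components, and $\bbH$ is
identifiable if and only if $\ccalK$ is connected.
\end{myproposition}

\noindent\textbf{Proof:} In terms of $\bbP:=(\bbH\bbU)^{-1}\bbG\bbU$,
system~\eqref{E:system} reads $\bbP\bbLam_m\bbP^T=\bbLam_m$ for all $m$. Each
$\bbr_i$ is nonzero and nonnegative, so $\sum_m\bbLam_m$ is nonsingular, and
summing the equations shows that $\bbP$ is too. With $\bbQ:=\bbP^{-T}$ we get
$\bbP\bbLam_m=\bbLam_m\bbQ$. The $(i,j)$ entries of these $M$ identities say
that
\begin{equation}\label{E:key}
P_{ij}\,\bbr_j=Q_{ij}\,\bbr_i .
\end{equation}
For $i\neq j$, linear independence forces $P_{ij}=0$, so $\bbP=\diag(\bbb)$.
For $i=j$, \eqref{E:key} then gives $b_i=1/b_i$. Conversely, every diagonal
sign matrix satisfies $\bbP\bbLam_m\bbP^T=\bbLam_m$. Hence the solutions
of~\eqref{E:system}, symmetric or not, are the matrices~\eqref{E:solutions}.

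Such a $\bbG$ is symmetric if and only if $\bbU^T\bbG\bbU=\bbK\diag(\bbb)$ is.
Since $\bbK$ is symmetric, this means $K_{ij}b_j=K_{ij}b_i$ for all $i,j$,
that is, $b_i=b_j$ on every edge of $\ccalK$. \hfill$\blacksquare$

\begin{remark}[What has been removed]\normalfont
Identity~\eqref{E:key} replaces both Kruskal's theorem and the lemma on
permutations and scalings. These ambiguities never arise, because we compare
$\bbG$ with $\bbH$ directly instead of factoring the data. The classical
route~\cite{Tong,Parra,Lanne} also avoids tensors, but it inverts one
covariance, appeals to the uniqueness of eigenvectors for a simple spectrum,
and then normalizes them. If both covariances are singular, as A-1) and A-2)
permit, or if $M>2$, it must first choose suitable linear combinations.
Identity~\eqref{E:key} needs none of these steps, since it uses the hypothesis
on the profiles exactly as given.
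\end{remark}

\subsection{Two inputs with common eigenvectors}

Specializing Proposition~\ref{P:main} gives the repaired form
of~\cite[Prop.~3]{SSMM}, and shows what its printed hypotheses do imply.

\begin{mycorollary}\label{C:repair}
Let $M=2$, let $\bbU$ be orthogonal, and assume A-2) and A-4). Then:\\
a) $\bbH$ is identifiable if and only if A-3$'$) holds.\\
b) Under A-3), there are at most $2^{\lfloor N/2\rfloor}$ symmetric solutions.
In particular, $\bbH$ is identifiable if $N\leq3$.\\
c) Every symmetric solution satisfies $\bbG^2=\bbH^2$.
\end{mycorollary}

\noindent\textbf{Proof:} We have $\bbH\bbu_j=\sum_iK_{ij}\bbu_i$. So a set of
columns of $\bbU$ spans an invariant subspace exactly when no edge of $\ccalK$
leaves its index set. Thus A-3$'$) says that $\ccalK$ is connected, which
proves a). Likewise A-3) says that $\ccalK$ has no isolated node, so
$c\leq N/2$ and b) follows. For c), write $\bbG=\bbH\bbSig$ with
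$\bbSig:=\bbU\diag(\bbb)\bbU^T$. Then
$\bbG^2=\bbG\bbG^T=\bbH\bbSig\bbSig^T\bbH=\bbH^2$. \hfill$\blacksquare$

\smallskip
Condition A-1) was not used. Part c) matters for topology inference: if
$\bbH^2$ has distinct eigenvalues, then every symmetric solution has the
columns of $\bbV$ as its eigenvectors. In that case the eigenbasis sought
in~\cite{SSMM} is determined even when the filter is not.

A graph with four or more nodes can be disconnected without having an
isolated node. The resulting failure occurs for very ordinary networks.

\begin{myproposition}\label{P:counter}
For every $N\geq4$ there are a filter on the $N$-node path and two positive
definite input covariances with common eigenvectors, such that A-1)--A-4) hold
but the filter is not identifiable.
\end{myproposition}

\noindent\textbf{Proof:} See Appendix~\ref{App:counter}. \hfill$\blacksquare$

\smallskip
The faulty step in~\cite{SSMM} is the end of the proof of its Lemma~2. It
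infers from A-3) that a matrix $\bbSig=\bbU\diag(\bbb)\bbU^T$ commuting with
$\bbH$ must be $\pm\bbI$. However, $\bbSig$ has repeated eigenvalues, so it
can share an eigenbasis with $\bbH$ that contains no column of $\bbU$.

\subsection{Arbitrary input covariances}

Proposition~\ref{P:main} does not require $\bbU$ to be orthogonal, and any two
positive definite matrices can be written as in~\eqref{E:inputs}. Common
eigenvectors are therefore unnecessary, and the failure above is exceptional.

\begin{mycorollary}\label{C:generic}
Every nonsingular symmetric $\bbH$ is identifiable from Lebesgue-almost every
pair of positive definite input covariances.
\end{mycorollary}

\noindent\textbf{Proof:} See Appendix~\ref{App:generic}. \hfill$\blacksquare$

\begin{remark}[Directed graphs]\normalfont
The first paragraph of the proof of Proposition~\ref{P:main} does not use
symmetry, so it also yields~\cite[Thm.~1]{Directed}. There, a nonsingular
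$\bbH$ is excited by two pairs of inputs, each satisfying A-2), with
orthogonal eigenbases $\bbU$ and $\bbW$. It is assumed that no $k$ columns of
$\bbU$ have the same span as $k$ columns of $\bbW$, for $0<k<N$.
Applying~\eqref{E:solutions} to each pair gives
$\bbH^{-1}\bbG=\bbU\diag(\bbb)\bbU^T=\bbW\diag(\bbb')\bbW^T$. The space fixed
by this matrix is spanned both by columns of $\bbU$ and by columns of $\bbW$.
Its dimension is thus $0$ or $N$, and $\bbG=\pm\bbH$.
\end{remark}

\section{Concluding Summary}\label{S:conclusions}

We determined all symmetric filters that reproduce the output covariances of a
nonsingular filter, when the inputs have pairwise independent variance
profiles in a common basis. One entrywise comparison leaves a sign for each
input mode, and symmetry makes these signs agree along the edges of the
coupling graph. This proves the identifiability result of~\cite{SSMM} with
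A-3$'$) in place of A-3) and without A-1), and shows that A-3$'$) cannot be
weakened. We have assumed exact covariances throughout; estimation from
finitely many samples is not addressed.

\appendix

\subsection{Proof of Proposition~\ref{P:counter}}\label{App:counter}

Let $\bbA$ be the adjacency matrix of the path $1,2,\ldots,N$, and set
$\bbH:=3\bbI+\bbA$. As the columns of $\bbU$, take the vectors
$(\bbe_i\pm\bbe_{N+1-i})/\sqrt2$ for $1\leq i\leq N/2$, together with
$\bbe_{(N+1)/2}$ if $N$ is odd. Put $\lambda_{1,i}:=i$ and
$\lambda_{2,i}:=i^2$. Then $\bbU$ is orthogonal, and A-1) and A-2) hold.
Condition A-4) holds because $\bbH$ is strictly diagonally dominant.

To check A-3), let $\bbw$ be a column of $\bbU$, with support $\{i,N+1-i\}$
and $i\leq(N+1)/2$. Let $j:=i-1$ if $i\geq2$, and $j:=2$ if $i=1$. Since
$N\geq4$, node $j$ lies outside the support, and $i$ is its only neighbor in
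the support. Hence $w_j=0$ while $(\bbH\bbw)_j=w_i\neq0$, so $\bbw$ is not an
eigenvector of $\bbH$.

Finally, let $\bbJ$ be the symmetric permutation matrix that reverses the
path. It commutes with $\bbH$, so $\bbG:=\bbH\bbJ$ is symmetric. Each column
of $\bbU$ is an eigenvector of $\bbJ$ with eigenvalue $\pm1$, so
$\bbJ\bbC_{\bbx,m}\bbJ=\bbC_{\bbx,m}$ and $\bbG$ solves~\eqref{E:system}.
Since $\bbH$ is nonsingular and $\bbJ\neq\pm\bbI$, we have
$\bbG\neq\pm\bbH$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{C:generic}}\label{App:generic}

For nonsingular $\bbU$ and $\bbd\in(0,\infty)^N$, define
\begin{equation*}
F(\bbU,\bbd):=\big(\bbU\bbU^T,\ \bbU\diag(\bbd)\bbU^T\big).
\end{equation*}
Every positive definite pair $(\bbC_1,\bbC_2)$ is a value of $F$. Indeed,
write $\bbC_1^{-1/2}\bbC_2\bbC_1^{-1/2}=\bbO\diag(\bbd)\bbO^T$ with $\bbO$
orthogonal, and take $\bbU=\bbC_1^{1/2}\bbO$. The profiles are then
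$\bbr_i=[1,d_i]^T$. By Proposition~\ref{P:main}, the pair $F(\bbU,\bbd)$
identifies $\bbH$ whenever
\begin{equation*}
\textstyle\prod_{i<j}(d_i-d_j)\,\bbu_i^T\bbH\bbu_j\neq0 .
\end{equation*}
The left side is a product of nonzero polynomials in $(\bbU,\bbd)$, so its
zero set has measure zero. The smooth map $F$ takes an open subset of
$\reals^{N^2+N}$ into the space of pairs of symmetric matrices, which also has
dimension $N^2+N$. It therefore sends null sets to null sets, and the pairs
that fail to identify $\bbH$ lie in a null set. \hfill$\blacksquare$

\end{document}
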